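# Point-Wise Validity Does Not Globalize: Permutation Tests for Functional Data and Exact Tests under Unknown Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for functional data are often built by studentizing at every time point, globalizing by an integral or a supremum, and permuting. Under heteroscedasticity, each point-wise test is asymptotically valid, but the global test need not be. We ask whether another globalization restores validity. In an unbalanced design, validity requires a test for a standardized Gaussian vector whose size does not depend on the correlation matrix. We determine all such tests: up to an odd function, they are sums of functions of two coordinates. Consequently, no exact combination of three or more correlated $z$-scores has power tending to one in every direction, and the only exact monotone rules for combining two-sided $p$-values select one of them in advance. A seminorm that yields a valid permutation test can use the unpaired curves at only one time point. We also compute the error of the usual statistics. For two samples with size ratio $r>1$ and levels $\alpha\le0.083$, the worst-case asymptotic size is exactly $1-\Phi(z_{1-\alpha}/r^2)$ for the integral and $1$ for the supremum.

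**Keywords:** Behrens–Fisher problem, Combination of $p$-values, Functional data, Permutation test, Similar test.

## 1 Introduction and Motivation

Studentization gives permutation tests two guarantees. They are exact under exchangeability, and they remain asymptotically valid when only the means agree (Janssen, 1997; Chung & Romano, 2013). Amro and Pauly (2017) extended this principle to matched pairs with missing values. For curves, images and other multivariate outcomes, it is common to studentize each coordinate and to permute a global summary of the resulting $t$-statistics (Westfall & Young, 1993; Nichols & Holmes, 2002; Pesarin & Salmaso, 2010).

Baumeister et al. (2026) applied this construction to incomplete paired functional data, with an integral and a supremum as summaries. They obtained validity under balanced missingness or equal covariance functions, and found that the permutation limit differs from the null limit in general. Their simulations nevertheless showed accurate levels, and they suggested point-wise validity as the reason. This raises two questions. Which globalizations inherit validity from the point-wise tests? How large can the error of the usual ones be?

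Earlier work treats particular statistics. The failure of the maximum under unequal correlations is known from Pollard and van der Laan (2004), Huang et al. (2006) and Chung and Romano (2016). The last paper repairs it by a bootstrap inside each permutation. We are not aware of a result that covers all globalizations, or of a sharp bound on the error.

The first question leads to a classical problem. Given one centred Gaussian vector with unit variances, which tests have the same size for every correlation matrix? In dimension two, this is a version of Fisher's problem of the Nile. Flatto and Shepp (1990) showed that a set of finite area with constant probability is a null set; see also Kagan and Malinovsky (2013). The same problem arises in the combination of dependent $p$-values. The Cauchy rule of Liu and Xie (2020) is insensitive to correlation as the level tends to zero, but not at a fixed level (Ota, 2026). Within two classes of rules, Chen et al. (2023) characterized those with the same null law under independence and perfect dependence. We solve the problem for arbitrary tests in every dimension.

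The main results are

1. a complete description of the tests whose size does not depend on the correlation matrix, with a dictator theorem for the monotone ones,
2. a proof that, in unbalanced designs, no globalization with a continuous limit law can be valid and also let the unpaired curves detect localized differences,
3. and the worst-case sizes of the integral- and supremum-type permutation tests.

Section 2 introduces the model and Section 3 states the results. Section 4 evaluates the size bounds, and Section 5 contains a discussion. The proofs are collected in Appendix A.

## 2 A Model of Incomplete Pairs and Its Permutation Tests

Let $\mathcal T\subset\mathbb R^p$ be compact, for example an interval or a finite grid. Let $\mathbf X=(X_1,X_2)$ be a process on $\mathcal T$ with continuous paths and mean function $\boldsymbol\eta=(\eta_1,\eta_2)$. The covariance functions of $X_1$, $X_2$ and $X_1-X_2$ are denoted by $\gamma_1$, $\gamma_2$ and $\gamma_{1-2}$. We observe $n_1$ copies of $\mathbf X$, $n_2$ copies of $X_1$ and $n_3$ copies of $X_2$, all independent, and test $\mathcal H_0:\eta_1=\eta_2$.

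**Assumption 1.**

- (A1) The sample sizes tend to infinity, and $n_i/(n_2+n_3)\to\kappa_i\in(0,\infty)$ for $i=1,2,3$.
- (A2) The covariance matrix of $\mathbf X(t)$ is positive definite for every $t$.
- (A3) For some $\theta\in(0,1]$, $J>2p/\theta$ and $C<\infty$, the process $\mathbf V=\mathbf X-\boldsymbol\eta$ satisfies $\mathrm E\|\mathbf V(t)\|^J<\infty$ and $\mathrm E\|\mathbf V(t)-\mathbf V(s)\|^J\le C\|t-s\|^{\theta J}$.

Let $\mathcal P_0$ be the class of laws that satisfy (A2), (A3) and $\mathcal H_0$. The *imbalance* of the design is $r=\max\{\kappa_2/\kappa_3,\kappa_3/\kappa_2\}$.

Write $T^{(c)}(t)$ for the paired $t$-statistic of the complete pairs at time $t$, and $T^{(m)}(t)$ for the Welch statistic of the unpaired curves. The permutation procedure swaps the two curves of each complete pair at random and, independently, permutes the $n_2+n_3$ unpaired curves.

We use the following limit theorem (Baumeister et al., 2026, Appendices A.2 and A.3). Under every $P\in\mathcal P_0$, the pair $(T^{(c)},T^{(m)})$ converges in distribution in $C(\mathcal T)^2$ to $(Z_1,Z_2)$. Its permuted version converges, given the data and in probability, to $(Z_1,Z_{2,\pi})$. In each limit, the two components are independent centred Gaussian processes with unit variances. The processes $Z_1$, $Z_2$ and $Z_{2,\pi}$ have the correlation functions belonging to

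$$\gamma_{1-2},\qquad \gamma_A=\kappa_3\gamma_1+\kappa_2\gamma_2,\qquad \gamma_B=\kappa_2\gamma_1+\kappa_3\gamma_2. \tag{1}$$

A *globalization* is any continuous map $\Psi:C(\mathcal T)^2\to\mathbb R$. Its permutation test $\varphi_n$ rejects if $\Psi(T^{(c)},T^{(m)})$ exceeds the $(1-\alpha)$-quantile of its permutation distribution, where $0<\alpha<1$. We put

$$\operatorname{size}(\Psi)=\sup_{P\in\mathcal P_0}\ \limsup_{n\to\infty}\ \mathrm E_P\varphi_n$$

and call $\Psi$ *valid* if $\operatorname{size}(\Psi)\le\alpha$. A *two-sample* globalization ignores its first argument. This case is the ordinary Behrens–Fisher problem for functional or multivariate data.

Let $W=\Psi(Z_1,Z_2)$ and $W_\pi=\Psi(Z_1,Z_{2,\pi})$. A Gaussian measure has connected support, so the support of $W_\pi$ is an interval and its $(1-\alpha)$-quantile $q$ is unique. The critical value therefore converges to $q$ in probability, and

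$$\Pr(W>q)\le\liminf_n\mathrm E_P\varphi_n\le\limsup_n\mathrm E_P\varphi_n\le\Pr(W\ge q). \tag{2}$$

We call $\Psi$ *regular* if the law of $W$ has no atoms for any $P\in\mathcal P_0$.

Throughout, $N_0,N_1,\dots$ are independent standard normal variables with density $\phi$ and distribution function $\Phi$, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. We write $N=(N_1,\dots,N_d)$, $\mathbf I$ for the identity matrix and $e_i$ for the unit vectors. The Hermite polynomials are $H_m=(-1)^m\phi^{(m)}/\phi$.

## 3 Statistical Theory

### 3.1 Exact tests under unknown correlation

Let $\mathcal C_d$ be the set of positive definite $d\times d$ correlation matrices, and let $\mathrm E_R$ denote expectation under $\mathcal N(0,R)$. A function $f$ on $\mathbb R^d$ is *similar* if $\mathrm E_Rf$ is constant on $\mathcal C_d$. It is an *exact test* of level $\alpha$ if moreover $0\le f\le1$ and the constant is $\alpha$.

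**Theorem 2.** *Let $d\ge2$ and let $f:\mathbb R^d\to\mathbb R$ be bounded and measurable. The following statements are equivalent.*

1. *$\mathrm E_Rf$ is constant on a non-empty open subset of $\mathcal C_d$.*
2. *$f$ is similar.*
3. *Almost everywhere,*
$$\frac{f(x)+f(-x)}2=\sum_{i<j}f_{ij}(x_i,x_j),$$
*where the $f_{ij}$ are bounded and $\mathrm E[f_{ij}(N_1,N_2)H_m(N_1)H_m(N_2)]=0$ for all $m\ge1$.*

Thus the even part of an exact test contains no interaction of three coordinates. Boundedness is essential, since $H_4(x_1)x_2x_3$ has mean zero for every $R$. Interactions of two coordinates do occur. For smooth $g$ with compact support, the function $(x\partial_x-\partial_x^2-y\partial_y+\partial_y^2)g(x,y)$ satisfies the condition on $f_{ij}$.

The theorem limits the power of every exact test, however strong the signal is.

**Corollary 3.** *Let $f$ be an exact test of level $\alpha$ in dimension $d\ge3$, with power $\beta(\delta)=\mathrm Ef(N+\delta)$. For every $b>0$,*

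$$\min_{\delta\in\{0,\pm b\}^d\setminus\{0\}}\beta(\delta)\le\frac{3+\alpha}4,\qquad \frac1{2d}\sum_{i=1}^d\big(\beta(be_i)+\beta(-be_i)\big)\le\alpha+\frac4{d+1}.$$

The order $1/d$ is attained by testing one coordinate chosen at random.

Combination rules for two-sided $p$-values are usually monotone. A *monotone rule* is a test $f(x)=\mathbb 1_{\mathcal R}(|x_1|,\dots,|x_d|)$, where the Borel set $\mathcal R\subset(0,\infty)^d$ is increasing in the coordinate-wise order. The rules of Fisher, Tippett and Simes and the Cauchy rule are examples.

**Theorem 4.** *Let $0<\alpha<1/2$.*

1. *A monotone rule is an exact test of level $\alpha$ if and only if it equals $\mathbb 1\{|x_i|>z_{1-\alpha/2}\}$ almost everywhere for some $i$.*
2. *There is $\varepsilon(\alpha)>0$ such that every monotone rule that is symmetric in its arguments satisfies $\sup_{R\in\mathcal C_d}|\mathrm E_Rf-\alpha|\ge\varepsilon(\alpha)$, in every dimension $d\ge2$.*

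### 3.2 Valid globalizations

Validity only asks for a size of at most $\alpha$. However, interchanging $\gamma_1$ and $\gamma_2$ in (1) interchanges the null limit and the permutation limit. A permutation test that is conservative in one model is therefore liberal in another. This is why Section 3.1 applies.

To describe localized alternatives, let $w_1,\dots,w_d$ be Lipschitz functions on $\mathcal T$ with $0<\|w_i\|_\infty<1$ and $w_iw_j=0$ for $i\ne j$. Put $w_0=(1-\sum_{i\ge1}w_i^2)^{1/2}$. For $\delta\in\mathbb R^d$, let $X_1-\eta_1$ and $X_2-\eta_2$ be independent copies of $\sum_{i=0}^dN_iw_i$, with

$$\eta_1=-\eta_2=\frac12\Big(\frac1{n_2}+\frac1{n_3}\Big)^{1/2}\sum_{i=1}^d\delta_iw_i .$$

Denote by $\beta_\Psi(\delta)$ the upper limit of the power of $\varphi_n$ in this model. Finally, let $\nu=(\kappa_1/(2\kappa_2\kappa_3))^{1/2}$ and $\alpha_d=\min\{1,\alpha+4/(d+1)\}$.

**Theorem 5.** *Suppose that $r>1$ and that $\Psi$ is valid at one level $\alpha$.*

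1. *Let $\Psi$ be regular and $d\ge3$. For every $b>0$ there is $\delta\in\{\pm be_1,\dots,\pm be_d\}$ with*
$$\beta_\Psi(\delta)\le\Phi\big(\Phi^{-1}(\alpha_d)+\nu b\big). \tag{3}$$
*If $\Psi$ is a two-sample globalization, then $\beta_\Psi$ obeys both bounds of Corollary 3.*
2. *Let $\Psi$ be a seminorm. Then there is $t_0\in\mathcal T$ such that $\Psi(y_1,y_2)$ depends on $y_2$ only through $y_2(t_0)$.*
3. *Let $\mathcal T$ be finite and $\alpha<1/2$. Let $\Psi$ be a regular two-sample globalization that is a non-decreasing function of $(|y_2(t)|)_{t\in\mathcal T}$. Then there is $t_0$ such that $\varphi_n-\mathbb 1\{|T^{(m)}(t_0)|>z_{1-\alpha/2}\}\to0$ in probability under every $P\in\mathcal P_0$.*

The right side of (3) is the power of the Neyman–Pearson test of level $\alpha_d$ that uses the complete pairs alone. On an interval, $d$ is arbitrary, so the unpaired curves contribute almost nothing against some localized differences. For two samples, there are such differences of any height $b$ against which the power is arbitrarily close to $\alpha$ or smaller. Part 2 covers weighted $L^p$-norms, suprema, and sums and maxima of these.

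Part 1 remains true if $\Psi$ also depends continuously on the sample covariance functions at lags $\|s-t\|\le\ell$, provided the supports of $w_1,\dots,w_d$ are more than $\ell$ apart. In all models used in the proof, these estimators then have one and the same limit, with or without permutation. Local smoothness corrections therefore do not help.

### 3.3 Worst-case size of the integral and the supremum

Let $\mathcal T=[0,1]$ and $a\in[0,1)$. The statistics of Baumeister et al. (2026) correspond to

$$\Psi_I=\int_0^1\big(\sqrt a\,y_1^2+\sqrt{1-a}\,y_2^2\big)\,dt,\qquad \Psi_S=\sup_{t}\big(\sqrt a\,y_1^2+\sqrt{1-a}\,y_2^2\big)(t),$$

where they take $a=\lim 2n_1/(2n_1+n_2+n_3)$. The choice $a=0$ gives the two-sample tests.

**Theorem 6.** *Let $r>1$ and $\alpha\le\alpha_0=\Pr(\chi_1^2>3)\approx0.083$.*

1. *With $r_a=\big(\frac{a+(1-a)r^2}{a+(1-a)r^{-2}}\big)^{1/2}$,*
$$1-\Phi(z_{1-\alpha}/r_a)\le\operatorname{size}(\Psi_I)\le1-\Phi(z_{1-\alpha}/r^2).$$
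*For $a=0$, the two bounds coincide.*
2. *Let $h$ be continuous, even, non-constant and non-decreasing on $[0,\infty)$, with $\mathrm Eh(N_1)^2<\infty$. Then $\int_0^1h(y_2(t))\,dt$ has size at least $1-\Phi(z_{1-\alpha}/r^2)$.*
3. *$\operatorname{size}(\Psi_S)=1$.*

The square is therefore a most robust choice among these integrands. Its test becomes valid when run at the nominal level $1-\Phi(r^2z_{1-\alpha})$. No adjustment of the level makes the supremum test valid.

## 4 Numerical Illustration

Table 1 evaluates Theorem 6.

**Table 1.** Worst-case asymptotic size, in percent, at $\alpha=5\%$.

| Imbalance $r$ | 1.1 | 1.25 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| Integral: exact for $a=0$, upper bound for all $a$ | 8.7 | 14.6 | 23.2 | 34.0 | 42.7 |
| Integral: lower bound for $a=1/2$ | 6.7 | 9.4 | 13.6 | 20.5 | 29.2 |
| Supremum | 100 | 100 | 100 | 100 | 100 |

The emission data of Baumeister et al. (2026) have $(n_1,n_2,n_3)=(17,23,10)$. For designs with these proportions, the worst-case size of the integral test lies between about $23.5\%$ and $37.8\%$. This concerns the design only. Their conclusion for these data is also supported by their bootstrap tests.

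Their simulation results have a simple explanation. In their heteroscedastic settings, $\gamma_2$ is a constant multiple of $\gamma_1$. Then $\gamma_A$ and $\gamma_B$ are proportional, and $Z_2$ and $Z_{2,\pi}$ have the same law. The permutation tests are asymptotically exact in those settings, so the observed accuracy is no evidence of robustness.

## 5 Discussion

Point-wise studentization does not extend the theory of studentized permutation tests to unbalanced functional data, whatever globalization follows it. A valid omnibus permutation test has to estimate correlations between distant time points, as the prepivoted tests of Chung and Romano (2016) do. The parametric bootstrap of Baumeister et al. (2026) uses the same information.

The results have limits. Theorems 2 and 4 say nothing against conservative rules such as Bonferroni's, or against calibration as $\alpha\to0$. The regularity condition in Theorem 5 excludes statistics that reproduce a conservative rule through ties. The sizes in Theorem 6 are approached by rapidly oscillating curves and need not be typical.

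Three questions remain open: the exact size of $\Psi_I$ for $0<a<1$, an explicit value of $\varepsilon(\alpha)$, and the analogue of Theorem 4 for one-sided $p$-values. Theorem 2 and Corollary 3 already apply to one-sided rules.

## A Proofs and Mathematical Theory

### A.1 Imaginary Correlations

Analytic continuation in a nuisance parameter is a classical tool for similar tests (Linnik, 1968). Here the correlation tends to infinity along the imaginary axis.

Let $p_\rho$ be the standard bivariate normal density with correlation $\rho$. For bounded measurable $g$ and an integer $j\ge0$, put

$$G_j(\rho)=\iint g(x,y)\,(-\partial_x)^jp_\rho(x,y)\,dx\,dy .$$

The exponent of $p_\rho$ is $-\frac{(x+y)^2}{4(1+\rho)}-\frac{(x-y)^2}{4(1-\rho)}$. Its real part is negative definite for $|\operatorname{Re}\rho|<1$, so $G_j$ is holomorphic in this strip. The identity $\partial_\rho p_\rho=\partial_x\partial_yp_\rho$ of Plackett (1954) gives

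$$G_j^{(m)}(0)=\mathrm E\big[g(N_1,N_2)H_{m+j}(N_1)H_m(N_2)\big]. \tag{4}$$

For real $\tau$ and $\sigma=(1+\tau^2)^{1/2}$,

$$p_{\mathrm i\tau}(x,y)=\frac1{2\pi\sigma}\exp\Big(-\frac{x^2+y^2}{2\sigma^2}+\frac{\mathrm i\tau xy}{\sigma^2}\Big). \tag{5}$$

**Proposition 7.**

1. *If $G_j$ is a polynomial, then it is constant.*
2. *If $g$ is Lebesgue integrable and $G_0$ is constant, then $G_0=0$.*

For indicator functions, part 2 is the observation of Flatto and Shepp (1990).

*Proof.* By (5), $|G_0(\mathrm i\tau)|\le\|g\|_1/(2\pi\sigma)\to0$, which proves part 2.

For part 1, we have $(-\partial_x)^jp_{\mathrm i\tau}=\sigma^{-j}H_j((x-\mathrm i\tau y)/\sigma)\,p_{\mathrm i\tau}$. Rescaling gives

$$\frac{G_j(\mathrm i\tau)}\sigma=\iint g(\sigma x,\sigma y)\,\sigma^{-j}H_j(x-\mathrm i\tau y)\,e^{\mathrm i\tau xy}\phi(x)\phi(y)\,dx\,dy .$$

As $\tau\to\infty$, we have $\sigma-\tau\to0$. Hence $\sigma^{-j}H_j(x-\mathrm i\tau y)e^{\mathrm i(\tau-\sigma)xy}\to(-\mathrm iy)^j$, dominated by a fixed polynomial. With $\psi(x,y)=(-\mathrm iy)^j\phi(x)\phi(y)$, it follows that

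$$\frac{G_j(\mathrm i\tau)}\sigma=\Lambda(\sigma)+o(1),\qquad\Lambda(\sigma)=\iint g(\sigma x,\sigma y)\,\psi(x,y)\,e^{\mathrm i\sigma xy}\,dx\,dy .$$

Put $\sigma=\ell/s$, replace $(x,y)$ by $(sx,sy)$, and integrate over $s\in[1,2]$. The argument of $g$ no longer involves $s$, so

$$\Big|\int_1^2\Lambda(\ell/s)\,ds\Big|\le\|g\|_\infty\iint\Big|\int_1^2s^2\psi(sx,sy)\,e^{\mathrm i\ell sxy}\,ds\Big|\,dx\,dy .$$

For $xy\neq0$, the inner integral tends to zero as $\ell\to\infty$ by the Riemann–Lebesgue lemma. By dominated convergence, so does the right side.

If $G_j$ had degree $m\ge1$ and leading coefficient $c$, then $\Lambda(\sigma)=c\,\mathrm i^m\sigma^{m-1}(1+o(1))$. The left side would then stay away from zero. ∎

### A.2 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* The map $R\mapsto\mathrm E_Rf$ is real-analytic on the convex set $\mathcal C_d$, so statements 1 and 2 are equivalent. Odd functions have mean zero, so statement 3 implies statement 2 by (4).

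Now let $f$ be similar. For $k\in\mathbb N_0^d$, write $|k|=\sum_i k_i$ and $c_k=\mathrm E[f(N)\prod_iH_{k_i}(N_i)]$.

*Step 1.* We show that

$$c_k=0\quad\text{if } k\ne0,\ |k|\text{ is even and }2\max_ik_i\le|k|. \tag{6}$$

Such a vector can be written as $k=\sum_{i<j}m_{ij}(e_i+e_j)$ with $m_{ij}\in\mathbb N_0$ (Hakimi, 1962). Indeed, subtracting one from two largest entries preserves the parity and the inequality, so induction applies. The density $p_R$ of $\mathcal N(0,R)$ satisfies $\partial p_R/\partial R_{ij}=\partial_i\partial_jp_R$. Therefore $c_k$ is the derivative $\prod_{i<j}(\partial/\partial R_{ij})^{m_{ij}}\mathrm E_Rf$ at $R=\mathbf I$, which vanishes.

*Step 2.* We show that $c_k=0$ whenever $|k|$ is even and $k$ has at least three non-zero entries. Relabel so that $k_1\ge k_2\ge\dots\ge k_d$. Then $k_3\ge1$. Put $j=k_2-k_3$ and

$$g(x,y)=\mathrm E\Big[f(N_1,x,y,N_4,\dots,N_d)\prod_{i\ne2,3}H_{k_i}(N_i)\Big].$$

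This function is bounded. By (4), $G_j^{(m)}(0)=c_{k(m)}$, where $k(m)=(k_1,m+j,m,k_4,\dots,k_d)$.

The number $|k(m)|$ is even. For $m\ge k_1$, the largest entry of $k(m)$ is $m+j$, and the other entries sum to at least $m+k_1\ge m+j$. So $c_{k(m)}=0$ by (6), and $G_j$ is a polynomial. By Proposition 7 it is constant. Hence $c_k=G_j^{(k_3)}(0)=0$.

*Step 3.* The even part $f^+$ of $f$ has Hermite coefficients $c_k$ for even $|k|$, and zero otherwise. Consider its Hoeffding decomposition $f^+=\sum_Sf_S$, where

$$f_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\,\mathrm E\big[f^+(N)\mid N_i,\ i\in S'\big].$$

Each $f_S$ is bounded and carries exactly the coefficients whose index has support $S$. By Step 2, $f_S=0$ for $|S|\ge3$. Absorb the terms with $|S|\le1$ into the pair terms. The conditions on the $f_{ij}$ are then (6) for $k=m(e_i+e_j)$. ∎

*Proof of Corollary 3.* We use symmetrization, as in Nisan and Szegedy (1994). By Theorem 2, $(\beta(\delta)+\beta(-\delta))/2$ is a sum of functions of two coordinates. On $\{0,b\}^d$, it is thus a polynomial of degree at most two. Its average $Q(m)$ over the points with $m$ non-zero entries is a polynomial in $m$ of degree at most two. Moreover $Q(0)=\alpha$, and $0\le Q(m)\le1$ for $m=0,\dots,d$.

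The third difference of $Q$ vanishes, so $3Q(1)+Q(3)=\alpha+3Q(2)\le\alpha+3$. This gives the first bound. For the second, interpolate at $0$, $m=\lceil d/2\rceil$ and $d$:

$$Q(1)=\frac{(m-1)(d-1)}{md}\,\alpha+\frac{d-1}{m(d-m)}\,Q(m)-\frac{m-1}{d(d-m)}\,Q(d).$$

Since $m(d-m)\ge(d^2-1)/4$, we obtain $Q(1)\le\alpha+4/(d+1)$. ∎

### A.3 Proof of Theorem 4

Put $c=z_{1-\alpha/2}$. The rules $\mathbb 1\{|x_i|>c\}$ are clearly exact. For the converse, we start in dimension two and write $|D|$ for the area of a set $D$.

**Proposition 8.** *Let $d=2$. If a monotone rule is an exact test of level $\alpha$, then $\mathcal R$ equals $\{x>c\}$ or $\{y>c\}$ up to a null set.*

*Proof. Step 1: decomposition.* Let $\mathcal A=(0,\infty)^2\setminus\mathcal R$. Let $x_0$ be the supremum of all $x$ with $\{x\}\times(0,\infty)\subset\mathcal A$, where $\sup\emptyset=0$. Define $y_0$ analogously. Both are finite because $\mathcal R\ne\emptyset$. With $C=(0,x_0)\times(0,y_0)$ and $D=\mathcal A\cap\{x>x_0,\,y>y_0\}$, we have almost everywhere

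$$\mathbb 1_{\mathcal A}=\mathbb 1\{x<x_0\}+\mathbb 1\{y<y_0\}-\mathbb 1_C+\mathbb 1_D .$$

It suffices to prove $|C|=|D|=0$. The level then determines the remaining threshold.

For each $\epsilon>0$ there is $M$ such that $(x_0+\epsilon,M)$ and $(M,y_0+\epsilon)$ lie in $\mathcal R$. Outside $(0,M)^2$, the set $D$ is therefore contained in the strips $\{x_0<x<x_0+\epsilon\}$ and $\{y_0<y<y_0+\epsilon\}$. Write $\varrho=(x^2+y^2)^{1/2}$. It follows that $xy\le M'\varrho$ on $D$ for some $M'$. It also follows that $\lambda^{-1}|D\cap\{\varrho\le\lambda\}|$ is bounded and tends to zero as $\lambda\to\infty$. By the layer-cake formula, for every bounded, integrable, non-increasing $\chi\ge0$ on $(0,\infty)$,

$$s\int_D\chi(s\varrho)\quad\text{is bounded for }s>0\text{ and tends to }0\text{ as }s\to0. \tag{7}$$

The function $(\mathbb 1_D-\mathbb 1_C)(|x|,|y|)$ is similar. Evaluate its transform $G_0$ by (5) with $s=1/\sigma$. This shows that $s(\int_Dk_s-\int_Ck_s)$ is constant for $s\in(0,1]$, where

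$$k_s=e^{-s^2\varrho^2/2}\cos\big(s\sqrt{1-s^2}\,xy\big).$$

By (7), the constant is zero. Hence

$$\int_Dk_s=\int_Ck_s,\qquad0<s\le1. \tag{8}$$

*Step 2: $D$ has finite area.* Let $\tilde k_s=e^{-s^2\varrho^2/2}\cos(sxy)$. On $D$ and for $s\le1$,

$$|k_s-\tilde k_s|\le s^3xy\,e^{-s^2\varrho^2/2}\le M's^2e^{-s^2\varrho^2/4}.$$

By (7) and (8), there is $K<\infty$ with $|\int_D\tilde k_s|\le K$ for all $s>0$. Averaging over $s$ gives a positive kernel:

$$J_\ell:=\sqrt{\frac2\pi}\int_0^\infty e^{-\ell^2s^2/2}\,\tilde k_s\,ds=\frac1{\sqrt{\ell^2+\varrho^2}}\exp\Big(-\frac{x^2y^2}{2(\ell^2+\varrho^2)}\Big).$$

For $L>\ell$, we have $0\le e^{-\ell^2s^2/2}-e^{-L^2s^2/2}\le\min\{e^{-\ell^2s^2/2},L^2s^2/2\}$. Together with (7), this justifies Fubini's theorem and yields $\int_D(J_\ell-J_L)\le K/\ell$.

The same bound gives $|J_\ell-J_L|\le L^2/\varrho^3$. Since also $J_\ell>0$ and $J_L\le1/L$, the negative part of $J_\ell-J_L$ is at most $L^{-1}\min\{1,(L/\varrho)^3\}$. By (7), its integral over $D$ tends to zero as $L\to\infty$. Fatou's lemma gives $\int_D\ell J_\ell\le K$. As $\ell J_\ell\to1$ for $\ell\to\infty$, a second application gives $|D|\le K$.

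*Step 3: conclusion.* Letting $s\to0$ in (8) now gives $|D|=|C|$. Therefore $\int_D(1-k_s)=\int_C(1-k_s)$. The non-negative functions $2s^{-2}(1-k_s)$ converge to $\omega=x^2+y^2+x^2y^2$, uniformly on $C$. By Fatou's lemma, $\int_D\omega\le\int_C\omega$. But $\omega>\omega(x_0,y_0)$ on $D$, and $\omega<\omega(x_0,y_0)$ on $C$. As the two areas are equal, both are zero. ∎

*Proof of part 1.* The boundary of an increasing set in $(0,\infty)^d$ meets each ray from the origin at most once. For any correlation matrix, singular or not, the Gaussian vector is the product of a random vector and an independent radius without atoms. Almost surely, none of its coordinates is zero. So the boundary has probability zero, and $\mathrm E_Rf$ is continuous on the set of all correlation matrices. We may thus use singular matrices and replace $\mathcal R$ by its interior.

The rest follows the method of decisive sets from social choice (Kirman & Sondermann, 1972). For a non-empty proper subset $S\subset\{1,\dots,d\}$, the section

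$$\{(x,y):x\mathbb 1_S+y\mathbb 1_{S^c}\in\mathcal R\}$$

is open and increasing, and it defines an exact test. By Proposition 8, it equals $\{x>c\}$ or $\{y>c\}$. No exceptional null set remains, because the section is open and increasing. Call $S$ *decisive* in the first case. We also call the full index set decisive, since perfect correlation shows that $(x,\dots,x)\in\mathcal R$ exactly when $x>c$. Then exactly one of $S$ and $S^c$ is decisive, for every $S$.

For $x\in(0,\infty)^d$, let $S(x)=\{i:x_i>c\}$. If $S(x)$ is decisive, then $x$ dominates a vector of $\mathcal R$ that is constant on $S(x)$ and on its complement. Otherwise the complement is decisive, and $x$ is dominated by such a vector outside $\mathcal R$. Hence $x\in\mathcal R$ if and only if $S(x)$ is decisive. In particular, supersets of decisive sets are decisive.

Let $S$ be a minimal decisive set. If $|S|\ge2$, split it into non-empty sets $S_1$ and $S_2$, and put $S_3=S^c$. None of these three sets is decisive, so the union of any two is. In particular $S_3\ne\emptyset$. Assign three independent standard normal variables to the three blocks. The rule rejects exactly when at least two of them exceed $c$ in absolute value. Thus $\alpha=3\alpha^2-2\alpha^3$, which is impossible for $0<\alpha<1/2$. Therefore $S=\{i\}$ and $\mathcal R=\{x_i>c\}$. ∎

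*Proof of part 2.* Suppose that symmetric monotone rules $f_n$ in dimensions $d_n\ge2$ have errors tending to zero. Merge their coordinates into two or three blocks as above. Along a subsequence, the merged rules converge at all rational points. By monotonicity, they converge to a monotone rule everywhere off its boundary. This limit is exact, so by part 1 it selects a single block. By symmetry, it cannot select one of two blocks of equal size.

If $d_n$ is even infinitely often, two equal blocks give a contradiction. Otherwise let $d_n=2m_n+1$. The block sizes $(1,m_n,m_n)$ show that $f_n(2c,c/2,\dots,c/2)=1$ along a subsequence. The block sizes $(1,1,d_n-2)$ show that the same value is $0$ along a further subsequence. ∎

### A.4 Proof of Theorem 5

For $u\in\mathbb R^d$ and $v\in\mathbb R$, put $L(u,v)=\sum_{i\ge1}u_iw_i+vw_0$. Let $U\sim\mathcal N(0,R)$ and $V\sim\mathcal N(0,1)$ be independent of each other and of $(N,N_0)$. Define

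$$W_R=\Psi\big(L(N,N_0),L(U,V)\big),$$

and let $q_R$ be the unique $(1-\alpha)$-quantile of $W_R$.

**Proposition 9.** *Let $r>1$, let $\Psi$ be valid, and suppose that $W_{\mathbf I}$ has no atoms. Then*

$$f(u)=\Pr\big(\Psi(L(N,N_0),L(u,V))>q_{\mathbf I}\big)$$

*is an exact test of level $\alpha$ on $\mathbb R^d$.*

*Proof.* Take $R_1,R_2\in\mathcal C_d$ close to $\mathbf I$. Let $(U_1,U_2)$ be centred Gaussian with covariance matrices $R_1$ and $R_2$ and cross-covariance $(R_1+R_2)/2-\mathbf I$. The joint matrix is close to the identity, so it is positive definite. Put $X_i=L(U_i,V_i)$ for $i=1,2$, with further independent standard normal variables $V_1,V_2$.

At each $t$, at most one of $w_1,\dots,w_d$ is non-zero. So $\mathbf X(t)$ is standard normal, and the model lies in $\mathcal P_0$. Moreover $U_1-U_2\sim\mathcal N(0,2\mathbf I)$, so $Z_1$ has the law of $L(N,N_0)$ for all $R_1,R_2$. By (1), $W$ and $W_\pi$ have the laws of $W_A$ and $W_B$, where

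$$A=\kappa_3R_1+\kappa_2R_2,\qquad B=\kappa_2R_1+\kappa_3R_2 .$$

Since $\kappa_2\ne\kappa_3$, every pair $(A,B)$ of correlation matrices close to $\mathbf I$ arises in this way.

Validity and (2) give $\Pr(W_A>q_B)\le\alpha$, that is, $q_A\le q_B$. Interchanging $A$ and $B$ shows that $q_R=q_{\mathbf I}$ for all $R$ near $\mathbf I$. The law of $W_R$ is absolutely continuous with respect to that of $W_{\mathbf I}$, so it has no atoms. Hence $\mathrm E_Rf=\Pr(W_R>q_R)=\alpha$ near $\mathbf I$, and Theorem 2 applies. ∎

*Proof of part 1.* The alternatives are Gaussian shifts that are contiguous to the model with $R_1=R_2=\mathbf I$. The critical value thus still tends to $q_{\mathbf I}$. The $t$-processes converge to $L(N+\nu\delta,N_0)$ and $L(U+\delta,V)$, where $U\sim\mathcal N(0,\mathbf I)$. By absolute continuity, the limit law of the statistic has no atoms. Therefore

$$\beta_\Psi(\delta)=\Pr\big(\Psi(L(N+\nu\delta,N_0),L(U+\delta,V))>q_{\mathbf I}\big).$$

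Without the shift $\nu\delta$, this probability is the power $\beta(\delta)$ of the test $f$ in Proposition 9. For a two-sample globalization, we thus have $\beta_\Psi=\beta$. In general, the Neyman–Pearson lemma gives $\beta_\Psi(\delta)\le\Phi(\Phi^{-1}(\beta(\delta))+\nu\|\delta\|)$. Now apply Corollary 3. ∎

*Proof of part 2.* We first show that Lipschitz functions with $w_1w_2=0$ satisfy

$$\Psi(0,w_1)=0\quad\text{or}\quad\Psi(0,w_2)=0. \tag{9}$$

Suppose not, and rescale so that $\|w_i\|_\infty<1$. A non-zero seminorm on a finite-dimensional space has level sets of Lebesgue measure zero. So Proposition 9 applies with $d=2$, and $g=1-f$ has constant mean $1-\alpha>0$. Let $p(u)=\Psi(0,u_1w_1+u_2w_2)$. By the triangle inequality,

$$g(u)\le\Pr\big(\Psi(L(N,N_0),Vw_0)\ge p(u)-q_{\mathbf I}\big).$$

If $p$ is a norm, then $g$ is integrable, which contradicts part 2 of Proposition 7.

Otherwise $p(u)=|b_1u_1+b_2u_2|$ with $b_1b_2\ne0$. Then $g(u)=g_0(b_1u_1+b_2u_2)$, where $g_0$ vanishes at infinity. The variance of this linear form varies with the correlation. So the real-analytic function $s\mapsto\mathrm Eg_0(sN_1)$ equals $1-\alpha$ on an interval, and hence on $(0,\infty)$. But it tends to zero as $s\to\infty$. This proves (9).

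Call $t$ *essential* if every neighbourhood of $t$ contains the support of a Lipschitz function $w$ with $\Psi(0,w)>0$. By (9), there is at most one essential point. Let $t_0$ be this point, or an arbitrary point if there is none. A finite Lipschitz partition of unity shows that $\Psi(0,w)=0$ for every Lipschitz $w$ that vanishes near $t_0$. These functions are dense in $\{y\in C(\mathcal T):y(t_0)=0\}$. Continuity and the triangle inequality give the assertion. ∎

*Proof of part 3.* Let $\mathcal T=\{t_1,\dots,t_d\}$. The proof of Proposition 9 also works with $w_i=\mathbb 1_{\{t_i\}}$ and $w_0=0$. It shows that the monotone rule $\mathbb 1\{\Psi>q_{\mathbf I}\}$ is exact. Its rejection region is open. By Theorem 4, it therefore equals $\mathbb 1\{|y_2(t_0)|>z_{1-\alpha/2}\}$ wherever no coordinate vanishes. Hence $q_{\mathbf I}$ is the $(1-\alpha)$-quantile of $W_\pi$ under every $P\in\mathcal P_0$, and the critical value converges to it. As $W$ has no atoms, the assertion follows. ∎

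### A.5 Proof of Theorem 6

We use two published results.

- Every self-decomposable law on $\mathbb R$ is unimodal (Yamazato, 1978). This includes finite convolutions of gamma laws.
- If $F$ is a convex function on $\mathbb R^d$, then $y\mapsto\Phi^{-1}(\Pr(F(N)\le y))$ is concave. This is Ehrhard's (1983) inequality applied to the sublevel sets of $F$.

For a non-zero summable sequence $\lambda\ge0$, put $Q_\lambda=\sum_k\lambda_k(N_k^2-1)$. Its distribution function is continuous, and strictly increasing on $[0,\infty)$.

**Proposition 10.** *Let $K\ge1$ and $\lambda_k\le K\mu_k$ for all $k$. If $\Pr(Q_\mu>x)=\alpha\le\alpha_0$, then $\Pr(Q_\lambda>x)\le1-\Phi(z_{1-\alpha}/K)$.*

*Proof.* We first show that, for $y>0$,

$$\Pr(Q_\lambda>y)\le\Pr(Q_{\lambda'}>y)\quad\text{if }\lambda_k\le\lambda'_k\le y/2\text{ for all }k. \tag{10}$$

We differentiate in the weights, as Székely and Bakirov (2003) do. By approximation, we may assume that there are finitely many weights, at least seven, and that all are positive.

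Differentiating the characteristic function of $Q_\lambda$ in $\lambda_k$ multiplies it by $2\lambda_k(\mathrm it)^2/(1-2\mathrm it\lambda_k)$. Fourier inversion gives

$$\frac\partial{\partial\lambda_k}\Pr(Q_\lambda>y)=-2\lambda_k\,p_k'(y),$$

where $p_k$ is the density of $Q_\lambda+\lambda_k\chi_2^2$ with an independent $\chi^2_2$ variable. This law is unimodal and has mean $2\lambda_k\le y$. It remains to show that its mode does not exceed its mean.

Up to a shift, it is the law of a finite sum $Y=\sum_j\theta_jN_j^2$. Let $p$ be the density of $Y$ and $\tilde p_j$ that of $Y+\theta_j\chi_2^2$. Size-biasing turns $\chi^2_1$ into $\chi^2_3$, so

$$v\,p(v)=\sum_j\theta_j\tilde p_j(v)\le\mathrm EY\cdot\max p .$$

At a mode $v$, this gives $v\le\mathrm EY$. Hence $p_k'(y)\le0$, and (10) follows.

Let $\mu^*=\max_k\mu_k$. By (10), $\Pr(Q_\mu>2\mu^*)\ge\Pr(\mu^*(N_1^2-1)>2\mu^*)=\alpha_0$. Thus $x\ge2\mu^*$. A second application of (10) gives

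$$\Pr(Q_\lambda>Kx)\le\Pr(Q_{K\mu}>Kx)=\alpha .$$

The function $G(y)=\Phi^{-1}(\Pr(Q_\lambda\le y))$ is concave, by Ehrhard's inequality and passage to the limit. Since $G(Q_\lambda)$ is standard normal, Jensen's inequality gives $G(0)\ge\mathrm EG(Q_\lambda)=0$. Therefore

$$G(x)\ge(1-1/K)\,G(0)+G(Kx)/K\ge z_{1-\alpha}/K .\qquad∎$$

*Upper bound in part 1.* By (1), $\gamma_A\preceq r\gamma_B$ as operators on $L^2[0,1]$, and $\gamma_B(t,t)\le r\gamma_A(t,t)$ for all $t$. Let $C_A$ and $C_B$ be the covariance operators of $Z_2$ and $Z_{2,\pi}$. Let $M$ be multiplication by $(\gamma_B(t,t)/\gamma_A(t,t))^{1/2}$. Then $C_A\preceq rMC_BM$ and $\|M\|^2\le r$. By the min–max principle, the $k$th largest eigenvalue of $C_A$ is at most $r^2$ times that of $C_B$.

All three limit processes have unit variances, so $W$ and $W_\pi$ have the same mean. After subtracting it, the Karhunen–Loève expansion represents them as $Q_\lambda$ and $Q_\mu$. The weights coming from $Z_1$ are the same in both, so $\lambda_k\le r^2\mu_k$ for all $k$. Proposition 10 and (2) give the bound.

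*Lower bounds in parts 1 and 2.* By symmetry, assume $\kappa_2>\kappa_3$. Let

$$F_k(t)=k^{-1/2}\sum_{j=1}^k\big(N_{2j-1}\cos2\pi jt+N_{2j}\sin2\pi jt\big),$$

and let $F'_\ell$ be an independent copy of $F_\ell$. These processes have unit variances. The correlation function $\rho_\ell(s,t)$ of $F'_\ell$ tends to zero almost everywhere as $\ell\to\infty$.

Take $X_1=F'_\ell$ and $X_2=\sqrt\epsilon\,F_k$. By (1), each of $Z_1$, $Z_2$ and $Z_{2,\pi}$ has the law of

$$Z^{(w)}=\sqrt{1-w}\,F'_\ell+\sqrt w\,F_k,\qquad w=\frac{\vartheta\epsilon}{1+\vartheta\epsilon},$$

with $\vartheta=1$, $r$ and $1/r$, respectively.

Let $h$ be as in part 2 and put $\hat h_j=\mathrm E[h(N_1)H_j(N_1)]$. Then $\hat h_1=0$ and $\hat h_2=\operatorname{Cov}(h(N_1),N_1^2)>0$. By Mehler's formula, the conditional expectation of $\int h(Z^{(w)})$ given $F_k$ is

$$Y_w=\sum_{j\ge0}\frac{\hat h_jw^{j/2}}{j!}\int_0^1H_j(F_k(t))\,dt,$$

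and

$$\mathrm E\Big(\int h(Z^{(w)})-Y_w\Big)^2=\iint\sum_j\frac{\hat h_j^2}{j!}\Big[\big(w\rho_k+(1-w)\rho_\ell\big)^j-(w\rho_k)^j\Big]\,ds\,dt .$$

We take three limits in turn.

1. As $\ell\to\infty$, the last expression tends to zero by dominated convergence.
2. As $\epsilon\to0$, we have $(Y_w-\hat h_0)/\epsilon\to\frac12\vartheta\hat h_2(\int F_k^2-1)$ in $L^2$.
3. As $k\to\infty$, the variable $\sqrt k(\int F_k^2-1)$ is asymptotically standard normal, because $\int F_k^2\sim\chi^2_{2k}/(2k)$.

Along a diagonal sequence of models, therefore,

$$\frac{2\sqrt k}{\hat h_2\,\epsilon}\Big(\int h(Z^{(w)})-\hat h_0\Big)\xrightarrow{d}\mathcal N(0,\vartheta^2)$$

for all three values of $\vartheta$.

In part 2, a common affine transformation of $W$ and $W_\pi$ thus has centred normal limits with standard deviations $r$ and $1/r$. In part 1, take $h(x)=x^2$. By the independence of the two components, the limiting variances are $a+(1-a)r^2$ and $a+(1-a)r^{-2}$. In both cases, the first inequality in (2) gives the stated bound.

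*Proof of part 3.* Again let $\kappa_2>\kappa_3$. Take $X_i=F_\ell+s_iV_i$ with $s_1>s_2>0$, where $V_1,V_2$ are independent standard normal variables, independent of $F_\ell$. Then $Z_1$ is constant in $t$. The processes $Z_2$ and $Z_{2,\pi}$ have the law of $\sqrt v\,F_\ell+\sqrt{1-v}\,V_1$, with $v=v_A$ and $v=v_B$ respectively, where

$$v_A=\frac1{1+\kappa_3s_1^2+\kappa_2s_2^2}>\frac1{1+\kappa_2s_1^2+\kappa_3s_2^2}=v_B .$$

The variables $F_\ell(i/\ell)$, $i=1,\dots,\ell$, are independent, so $m_\ell=\mathrm E\|F_\ell\|_\infty\to\infty$. By the Gaussian Poincaré inequality, $\operatorname{Var}\|F_\ell\|_\infty\le1$. Hence, in probability as $\ell\to\infty$,

$$W/m_\ell^2\to\sqrt{1-a}\;v_A,\qquad W_\pi/m_\ell^2\to\sqrt{1-a}\;v_B .$$

It follows that $\Pr(W>q)\to1$, and (2) gives $\operatorname{size}(\Psi_S)=1$. ∎
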